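\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
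\newcommand{\Tdir}{T^{\mathrm{dir}}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{U-centering as averaged differencing:\\
a short proof of the higher-order theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order U-centering adjusts an array indexed by the $r$-subsets of
$n\ge2r$ sample labels by a fixed combination of its margins.  Zhang (2026)
proved that the result is the least-squares residual from all lower-order
effects, and that the residual space has dimension
$\binom nr-\binom n{r-1}$.  Zhang also proved that the normalized inner
product of two residuals is the direct unbiased estimator of the covariance
between two highest-order Hoeffding components.

We derive all of this from one identity.  Match each label of an $r$-subset
with its own partner outside the subset, and take the $r$-fold difference of
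the array along these pairs.  The U-centered entry is a constant multiple of
the average of that difference.  The identity is proved by shuffling a deck
of cards, and it is the only calculation needed.  The proof is self-contained
and uses no rank theorem, recurrence, or representation theory.  The residual
and permutation covariance formulas follow from one common argument.
\end{abstract}

\noindent\textbf{Keywords:} ANOVA decomposition, Hoeffding decomposition,
random matching, U-centering, U-statistic.

\section{Introduction}
\label{sec:introduction}

Unbiased estimators of squared distance covariance and of the
Hilbert--Schmidt independence criterion are averages over quadruples of
observations.  They can nevertheless be evaluated in quadratic time, because
each is a normalized inner product of two U-centered matrices
\citep{SongEtAl2012,SzekelyRizzo2014}.  \citet{Zhang2026} explained this
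through analysis of variance (ANOVA) and extended it from pairs to subsets of
any size.  This paper gives a short proof of that extension.

Throughout, $r\ge1$ and $n\ge2r$.  The letters $I$ and $J$ denote $r$-subsets
of $[n]=\{1,\ldots,n\}$, and
\begin{equation}\label{eq:constants}
 \kappa=n-2r+1,\qquad
 \lambda=\frac{\kappa}{\kappa+r}=1-\frac r{n-r+1},\qquad
 d=\lambda\binom nr=\binom nr-\binom n{r-1}.
\end{equation}
The U-centering operator $\cU$, recalled in Definition~\ref{def:u}, acts on
arrays $A=(A_I)$.  The main result of \citet{Zhang2026} has three parts,
stated there as Theorems~5.2, 6.4, and~6.5.  First, $\cU$ is the orthogonal
projection that removes the effects of order below $r$, and its rank is $d$.
Second, for arrays $A$ and $B$ obtained by evaluating symmetric
square-integrable kernels on an independent and identically distributed
(i.i.d.) sample, $\inner{\cU A}{\cU B}/d$ equals a direct estimator of order
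$2r$.  This estimator is unbiased for the covariance $\Theta_r$ of the $r$th
Hoeffding components.  Third, $\Cov(\cU A,\cU B)=\Theta_r\,\cU$.

Our starting point is that ordinary centering is an averaged difference:
\[
 A_i-\frac1n\sum_{k=1}^nA_k=\frac{n-1}n\ave_{k\ne i}\,(A_i-A_k),
\]
where $\ave$ denotes an unweighted average.  The left side shows that
centering is a symmetric operator that changes $A$ only by a constant.  The
right side shows that it sends constants to zero.  Together these facts
identify centering as an orthogonal projection.  We show that $\cU$ has the
same two descriptions for every $r$.

Much of the underlying algebra is classical.  The coefficients of $\cU$ are
those of the spin projector of \citet{Lowdin1964}.  The entries of the
projection are known from the Johnson scheme \citep{Delsarte1973}; see
\citet[Section~2]{MarcoParcet2003} for a derivation.  Its rank follows from
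the theorem of \citet{Gottlieb1966}, for which
\citet[Lemma~2.1]{Filmus2016} and \citet{AzimiEtAl2023} give proofs by
explicit right inverses.  Differences along disjoint pairs are the standard
generators of null designs
\citep{GraverJurkat1973,GrahamLiLi1980,Filmus2016}.  They appear for $r=2$ in
the four-point form of distance covariance \citep{ShiDrtonHan2022}, and they
are related to Hoeffding components through the iterated jackknife
\citep{BousquetHoudre2019}.

The closest antecedent of our identity is in \citet{Zhang2026} itself.
Lemma~6.3 there evaluates the entries of $\cU$ by a beta integral, and
Corollary~6.6 restates them as averages over outside labels.  Our
Lemma~\ref{lem:identity} is equivalent to those formulas, and the shuffle that
proves it is a discrete version of the billiard-table interpretation of the
beta integral \citep{Bayes1763}.  Our contribution is to show that the
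identity, once written with matchings, replaces the rest of the proof.
\begin{itemize}
\item The projection property holds because fewer than $r$ labels cannot meet
all of $r$ disjoint pairs.  The rank is then a trace.
\item The direct estimator is the average of the identity over $I$, and each
matching in that average is unbiased by itself.
\item The covariance formula needs only that moments be invariant under
relabeling.  It therefore also contains the permutation covariance of
\citet[Theorem~6.9]{Zhang2026}.
\end{itemize}

Section~\ref{sec:pairwise} illustrates the identity for pairs.
Section~\ref{sec:higher} proves it for all $r$ and deduces the projection
theorem, and Section~\ref{sec:population} proves the statistical results.
None of these proofs relies on a cited result.
Section~\ref{sec:discussion} compares the argument with the existing ones.

\section{Pairwise U-centering as an averaged difference}
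\label{sec:pairwise}

We begin with $r=2$, where the identity can be checked by hand.  Let $n\ge4$,
and let $A$ be a symmetric $n\times n$ matrix with zero diagonal, row sums
$A_{i\cdot}$, and total $A_{\cdot\cdot}$.  For $i\ne j$,
\begin{equation}\label{eq:pairwise}
 A_{ij}-\frac{A_{i\cdot}+A_{j\cdot}}{n-2}
       +\frac{A_{\cdot\cdot}}{(n-1)(n-2)}
 =\frac{n-3}{n-1}\ave_{k,\ell}\,
   (A_{ij}-A_{kj}-A_{i\ell}+A_{k\ell}),
\end{equation}
where $(k,\ell)$ runs over the $(n-2)(n-3)$ ordered pairs of distinct labels
outside $\{i,j\}$.  Indeed, over these pairs $A_{kj}+A_{i\ell}$ sums to
$(n-3)(A_{i\cdot}+A_{j\cdot}-2A_{ij})$, and $A_{k\ell}$ sums to
$A_{\cdot\cdot}-2A_{i\cdot}-2A_{j\cdot}+2A_{ij}$.

The left side of \eqref{eq:pairwise} is the U-centered entry of
\citet{SzekelyRizzo2014}.  On the right, $i$ is matched with $k$ and $j$ with
$\ell$.  For an additive array $A_{ij}=\alpha_i+\alpha_j$, each four-term
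difference is zero before any averaging takes place.

\section{Higher-order U-centering by random matching}
\label{sec:higher}

\subsection{Margins and the centering operator}

Let $\cV$ be the space of real arrays indexed by the $r$-subsets of $[n]$,
with $\inner AB=\sum_IA_IB_I$.  For $K\subseteq[n]$ with $|K|\le r$, define
$e_K\in\cV$ by $(e_K)_I=\one\{K\subseteq I\}$.  Then $\inner{e_K}A$ is the
margin of $A$ at $K$, and the $e_K$ with $|K|=r$ form the standard basis.  The
fitted and residual spaces of the ANOVA are
\[
 \cL=\operatorname{span}\{e_K:|K|<r\},\qquad \cH=\cL^\perp .
\]
For $|K|<r$, the sum of $e_S$ over the $(r-1)$-sets $S\supseteq K$ is
$(r-|K|)e_K$.  Hence the $e_S$ with $|S|=r-1$ already span $\cL$, and $\cH$
consists of the arrays whose $(r-1)$-way margins vanish.

\begin{definition}[U-centering]\label{def:u}
For $A\in\cV$, set
\begin{equation}\label{eq:u}
 \cU A=\sum_{|K|\le r}
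 \frac{(-1)^{r-|K|}}{\binom{\kappa+r-|K|}{r-|K|}}\inner{e_K}{A}e_K .
\end{equation}
\end{definition}

Since $\kappa+r=n-r+1$, this is Definition~5.1 of \citet{Zhang2026}.  Each
term of \eqref{eq:u} is a symmetric operator applied to $A$, and the terms
with $|K|=r$ add up to $A$.  Therefore
\begin{equation}\label{eq:evident}
 \cU\text{ is symmetric},\qquad
 A-\cU A\in\cL\quad\text{for every }A\in\cV.
\end{equation}

\subsection{The matching identity}

A \emph{matching} of $I$ is an injection $\sigma:I\to[n]\setminus I$.
Matchings exist because $n\ge2r$.  For $Q\subseteq I$, let
$I^\sigma_Q=(I\setminus Q)\cup\sigma(Q)$ be the set obtained by exchanging
the labels in $Q$ for their partners.  The difference of $A$ along $\sigma$
is
\[
 \Delta_\sigma A=\sum_{Q\subseteq I}(-1)^{|Q|}A_{I^\sigma_Q}.
\]

\begin{lemma}[U-centering is an averaged difference]\label{lem:identity}
For every $A\in\cV$ and every $I$,
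\begin{equation}\label{eq:identity}
 (\cU A)_I=\lambda\ave_\sigma\Delta_\sigma A,
\end{equation}
where the average is over all matchings of $I$.
\end{lemma}

\begin{proof}
Shuffle the $r$ labels of $I$ uniformly with $\kappa$ jokers, making a deck
of $n-r+1$ cards.  Let $R$ be the set of labels that precede every joker.  For
$Q\subseteq I$ with $|Q|=q$,
\begin{equation}\label{eq:shuffle}
 \Pr(R\supseteq Q)=\frac1{\binom{\kappa+q}q},
 \qquad
 \Pr(R=Q)=\frac{\lambda}{\binom{n-r}q}.
\end{equation}
The first event says that $Q$ comes first among the $\kappa+q$ cards made up
of $Q$ and the jokers.  The second says that card $q+1$ is a joker, which has
probability $\lambda$, and that the cards before it, a uniform $q$-subset of
the other $n-r$ cards, form the set $Q$.

Fix $J$ and put $t=|I\setminus J|$.  By \eqref{eq:u} and \eqref{eq:shuffle},
the coefficient of $A_J$ in $(\cU A)_I$ is
\begin{align*}
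 \sum_{K\subseteq I\cap J}(-1)^{|I\setminus K|}\Pr(R\supseteq I\setminus K)
 &=\E\prod_{i\in I}\bigl(\one\{i\in J\}-\one\{i\in R\}\bigr)\\
 &=(-1)^t\Pr(R=I\setminus J)
 =\frac{(-1)^t\lambda}{\binom{n-r}t}.
\end{align*}
The first equality is the expansion of the product.  The second holds because
the product vanishes unless each $i\in I$ lies in exactly one of $J$ and $R$.

On the right of \eqref{eq:identity}, $A_J$ occurs in $\Delta_\sigma A$ exactly
when $\sigma(I\setminus J)=J\setminus I$, and it then has coefficient
$(-1)^t$.  This happens for a fraction $1/\binom{n-r}t$ of the matchings, so
the coefficients on the two sides agree.
\end{proof}

\subsection{The ANOVA projection and its rank}

\begin{theorem}[ANOVA projection]\label{thm:projection}
The operator $\cU$ is the orthogonal projection of $\cV$ onto $\cH$, and
$\dim\cH=d$.  Thus $\cU A$ is the least-squares residual of $A$ from $\cL$ and
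has zero $(r-1)$-way margins.  Moreover, $\cU$ is symmetric and idempotent,
fixes every array in $\cH$, and has null space $\cL$.
\end{theorem}

\begin{proof}
Let $|K|<r$, and let $\sigma$ be a matching of $I$.  The set $K$ misses one of
the $r$ disjoint pairs $\{i,\sigma(i)\}$.  Adding that $i$ to $Q$, or removing
it, reverses the sign $(-1)^{|Q|}$ and does not affect whether
$K\subseteq I^\sigma_Q$.  Hence $\Delta_\sigma e_K=0$, and
Lemma~\ref{lem:identity} shows that $\cU$ vanishes on $\cL$.

Since $\cU$ is symmetric, its range lies in $\cL^\perp=\cH$.  By
\eqref{eq:evident}, $A=\cU A+(A-\cU A)$ is then the decomposition of $A$ in
$\cH\oplus\cL$, so $\cU$ is the orthogonal projection onto $\cH$.  Finally,
$A_I$ has coefficient one in $\Delta_\sigma A$.  Every diagonal entry of $\cU$
is therefore $\lambda$, and $\dim\cH=\tr\cU=\lambda\binom nr=d$.
\end{proof}

\begin{remark}[The boundary sample size]
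Theorem~\ref{thm:projection} also holds for $n=2r-1$, which includes pairs
with $n=3$.  Here $\kappa=d=0$ and any two $r$-sets intersect, so the entries
$\sum_{K\subseteq I\cap J}(-1)^{r-|K|}$ of $\cU$ all vanish.  Then
\eqref{eq:evident} gives $\cL=\cV$.
\end{remark}

\section{Population pairings and residual covariance}
\label{sec:population}

\subsection{The highest-order Hoeffding component}

Let $O_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d., with arbitrary dependence between
$X_i$ and $Y_i$.  Write $X_I=(X_i:i\in I)$, and similarly $Y_I$ and $O_I$.
For symmetric square-integrable kernels $a$ and $b$ of $r$ arguments, we call
$A_I=a(X_I)$ and $B_I=b(Y_I)$ the \emph{kernel arrays}.

Let $\sE_i$ denote integration over $O_i$ with the other observations held
fixed.  The $\sE_i$ are commuting orthogonal projections of $L^2$, so
$\Pi_I=\prod_{i\in I}(1-\sE_i)$ is an orthogonal projection too.  The $r$th
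components of \citet{Hoeffding1948} and their pairing are
\[
 a_r(X_I)=\Pi_IA_I,\qquad b_r(Y_I)=\Pi_IB_I,\qquad
 \Theta_r(a,b)=\E\{a_r(X_I)b_r(Y_I)\}.
\]
This agrees with the usual recursive definition
$\sum_{S\subseteq K}a_{|S|}(X_S)=\E(A_I\mid X_K)$, $K\subseteq I$.  Indeed,
expanding $\prod_{i\in K}\{(1-\sE_i)+\sE_i\}=1$ shows that the recursion is
solved by
$a_{|S|}(X_S)=\prod_{i\in S}(1-\sE_i)\prod_{i\in I\setminus S}\sE_i\,A_I$.

\subsection{The direct estimator and its U-centered form}

For $A,B\in\cV$, the direct overlap estimator is
\[
 \Tdir(A,B)=\sum_{s=0}^r(-1)^{r-s}\binom rs\widehat\eta_s,
 \qquad
 \widehat\eta_s=\ave_{(I,J):\,|I\cap J|=s}A_IB_J .
\]

\begin{theorem}[Residual inner product and unbiasedness]\label{thm:estimator}
For all $A,B\in\cV$,
\begin{equation}\label{eq:estimator}
 \Tdir(A,B)=\frac{\inner{A}{\cU B}}d
 =\frac{\inner{\cU A}{B}}d=\frac{\inner{\cU A}{\cU B}}d .
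\end{equation}
For kernel arrays, this statistic has expectation $\Theta_r(a,b)$.
\end{theorem}

\begin{proof}
The three inner products agree by Theorem~\ref{thm:projection}.  Multiplying
\eqref{eq:identity} for $B$ by $A_I$ and averaging over $I$ gives
\begin{equation}\label{eq:one-sided}
 \frac{\inner A{\cU B}}d
 =\ave_{I,\sigma}A_I\,\Delta_\sigma B
 =\sum_{t=0}^r(-1)^t\binom rt
   \ave_{I,\sigma}\ \ave_{Q\subseteq I:\,|Q|=t}A_IB_{I^\sigma_Q}.
\end{equation}
In the last average, a uniform $t$-subset of $I$ is exchanged for a uniform
$t$-subset of its complement.  The pair $(I,I^\sigma_Q)$ is thus uniform among
pairs with overlap $r-t$, and the average is $\widehat\eta_{r-t}$.  This
proves \eqref{eq:estimator}.

For kernel arrays, fix $I$ and $\sigma$.  The partners $O_{\sigma(i)}$ are
independent copies of the $O_i$, $i\in I$, so
$\E(B_{I^\sigma_Q}\mid O_I)=\prod_{i\in Q}\sE_i\,B_I$.  Summing with signs
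gives $\E(\Delta_\sigma B\mid O_I)=\Pi_IB_I$.  Every term $A_I\Delta_\sigma B$
in \eqref{eq:one-sided} therefore has expectation
\[
 \E(A_I\,\Pi_IB_I)=\E(\Pi_IA_I\cdot\Pi_IB_I)=\Theta_r(a,b).\qedhere
\]
\end{proof}

The estimator also has a form symmetric in $A$ and $B$, which is not needed
for the other results.

\begin{proposition}[Two-sided difference formula]\label{prop:two-sided}
For all $A,B\in\cV$,
\[
 \Tdir(A,B)=2^{-r}\ave_{I,\sigma}\,(\Delta_\sigma A)(\Delta_\sigma B).
\]
\end{proposition}

\noindent Appendix~\ref{app:two-sided} contains the proof.  For $r=1$ this is
the pairwise-difference formula for the sample covariance, and for $r=2$ it is
the four-point formula for distance covariance \citep{ShiDrtonHan2022}.

\subsection{Covariance under sampling and under permutation}

We regard arrays as column vectors and $\cU$ as a matrix.

\begin{theorem}[Residual covariance]\label{thm:covariance}
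Let $A$ and $B$ be square-integrable random arrays.  Suppose that $\E A_I$ and
$\E B_I$ do not depend on $I$, and that $\E(A_IB_J)$ depends only on
$|I\cap J|$.  Then $\cU A$ and $\cU B$ have mean zero, and
\[
 \Cov(\cU A,\cU B)=\E\{\Tdir(A,B)\}\,\cU .
\]
In particular, kernel arrays satisfy $\Cov(\cU A,\cU B)=\Theta_r(a,b)\,\cU$
and $\Cov(\cU A)=\E\{a_r(X_I)^2\}\,\cU$.
\end{theorem}

\begin{proof}
The arrays $\E A$ and $\E B$ are multiples of $e_\varnothing\in\cL$, so the
residuals have mean zero.  The matrix $\bigl(\binom sj\bigr)_{0\le s,j\le r}$
is unitriangular, so there are constants $\theta_j$ with
$\E(A_IB_J)=\sum_j\theta_j\binom{|I\cap J|}j$.  In other words, column $J$ of
$\E(AB^{\mathsf T})$ is $\sum_{K\subseteq J}\theta_{|K|}e_K$.  Since $\cU$
removes every term with $K\ne J$,
\[
 \Cov(\cU A,\cU B)=\cU\,\E(AB^{\mathsf T})\,\cU=\theta_r\,\cU .
\]
Taking traces gives $\E\inner{\cU A}{\cU B}=\theta_rd$, so
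$\theta_r=\E\Tdir(A,B)$ by \eqref{eq:estimator}.  Kernel arrays meet the
hypotheses because their joint law is invariant under relabeling, and
Theorem~\ref{thm:estimator} evaluates the constant.
\end{proof}

The first assertion does not use independence.  It applies to sampling without
replacement, for example, and to the random relabeling of a fixed array.

\begin{corollary}[Permutation covariance]\label{cor:permutation}
Fix $u,v\in\cH$, let $\pi$ be a uniform permutation of $[n]$, and put
$v^\pi_I=v_{\pi(I)}$.  Then
\[
 \E v^\pi=0,\qquad
 \Cov(v^\pi)=\frac{\norm v^2}d\,\cU,\qquad
 \Var\left\{\frac{\inner u{v^\pi}}d\right\}=\frac{\norm u^2\norm v^2}{d^3}.
\]
\end{corollary}

\begin{proof}
Relabeling preserves $\cH$ and the norm, so $\cU v^\pi=v^\pi$ and
$\Tdir(v^\pi,v^\pi)=\norm v^2/d$.  Apply Theorem~\ref{thm:covariance} with
$A=B=v^\pi$, and use $u^{\mathsf T}\cU u=\norm u^2$.
\end{proof}

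\section{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:projection}, \ref{thm:estimator}, and~\ref{thm:covariance}
give Theorems~5.2, 6.4, and~6.5 of \citet{Zhang2026} under the original
hypotheses.  The original proofs use four main ingredients: a count of the
margins of each term of $\cU$, leading to a recurrence for its coefficients;
the rank theorem of \citet{Gottlieb1966}; an evaluation of the entries of
$\cU$, matched against the number of pairs with each overlap; and an expansion
of the overlap moments in Hoeffding components, followed by binomial
inversion.  Of these, only the evaluation of the entries has a counterpart
here.

Some form of that evaluation is unavoidable.  With $A=e_I$ and $B=e_J$,
equation \eqref{eq:estimator} is a formula for the $(I,J)$ entry of $\cU$, so
every proof of \eqref{eq:estimator} establishes the equivalent of
Lemma~\ref{lem:identity}.  The classical routes involve other work in
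addition.  The raising and lowering operators behind \citet{Lowdin1964} show
that \eqref{eq:u} is the projection, but the rank and the entries take further
arguments.  The spherical functions in \citet{MarcoParcet2003} give the
entries of the projection after a decomposition into irreducible
representations, and those entries must still be identified with
\eqref{eq:u}.  The right inverses in \citep{Filmus2016,AzimiEtAl2023} give a
short proof of the rank but leave the same identification to be made.  In the
present proof, the one unavoidable identity also supplies the projection
property, the rank, and unbiasedness.

\appendix

\section{Proof of the two-sided difference formula}
\label{app:two-sided}

\begin{proof}[Proof of Proposition~\ref{prop:two-sided}]
Group the terms of $\ave_{I,\sigma}A_I\Delta_\sigma B$ in \eqref{eq:one-sided}
by their set of unordered pairs $\{i,\sigma(i)\}$.  The group containing
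$(I,\sigma)$ has $2^r$ members, one based at $I^\sigma_Q$ for each
$Q\subseteq I$.  Moving the base from $I$ to $I^\sigma_Q$ reverses $|Q|$ pairs
and multiplies the difference by $(-1)^{|Q|}$.  The average over the group is
therefore
\[
 2^{-r}\sum_{Q\subseteq I}A_{I^\sigma_Q}(-1)^{|Q|}\Delta_\sigma B
 =2^{-r}(\Delta_\sigma A)(\Delta_\sigma B),
\]
and the right side is the same for every member of the group.
\end{proof}

\section*{AI use statement}
This manuscript was written by Claude, an AI system.  Its proofs have not been
machine-checked.

\end{document}
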